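\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Limit of Majority Illusions under Local Rules\\ in Random Networks of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textit{A majority illusion arises when an opinion held by a minority of a network is the majority opinion among an agent's neighbors. We determine how many agents can be deceived in this way when opinions are formed by an arbitrary randomized local rule. We consider Erd\H{o}s--R\'enyi graphs, random regular graphs, and configuration models whose degrees are asymptotically normal with variance-to-mean ratio $\kappa<\infty$. First the size and then the mean degree tend to infinity. For rules close enough to balance to cause illusions, we characterize all limiting joint laws of an agent's opinion and the margin it observes. This gives an exact variational formula, over martingales, for the largest deceived fraction. The fraction lies between $0.57$ and $0.84$ on regular graphs, and strictly between $0.86$ and $1$ on Erd\H{o}s--R\'enyi graphs. There is a threshold $\kappa_c\in(1,18]$ above which local rules can deceive almost everybody and below which they cannot.}

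\section{Introduction}

\begin{table}[t]
\centering
\caption{The largest fraction of agents under majority illusion, as first the size and then the mean degree tend to infinity. Here $\Phi$ is the standard normal distribution function and $1<\kappa_c\le18$. The first row is Proposition~\ref{prop:degree}. The second is Theorems~\ref{thm:formula} and~\ref{thm:threshold}.}
\label{tab:results}
\small
\begin{tabular}{|c||c|c|c|c|}
\hline
\textit{Coloring} & any $\kappa$ & regular & Erd\H{o}s--R\'enyi & $\kappa>\kappa_c$\\ \hline\hline
\textit{degree-based} & $\Phi(\sqrt{2\kappa/\pi})$ & $1/2$ & $0.787\ldots$ & $<1$\\ \hline
\textit{any local rule} & $\Lambda(\kappa)$ & in $(0.57,0.84]$ & in $(0.86,1)$ & $1$\\ \hline
\end{tabular}
\end{table}

People judge how common an opinion is from the people they know, and this sample can mislead them. An agent is under \emph{majority illusion} if most of its neighbors hold the opinion of the global minority \cite{LYW}. Earlier work has asked which graphs allow this for most agents \cite{VCG} and how hard such graphs are to recognize \cite{Grandi}.

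Venema-Los, Christoff, Donderwinkel and Grossi \cite{source} began the study of the phenomenon in large random networks, using local convergence. They analyze independent opinions and two rules based on degree, and they point out that their method applies to every rule that uses only local information. Such rules include any fixed number of rounds of imitation, opposition or coordination between neighbors. The method evaluates one rule at a time, however, so it does not tell us how vulnerable the network itself is. We therefore ask: \emph{``Over all local rules, what is the largest fraction of a random network that can be put under majority illusion?''}

\paragraph{Contribution}
We answer this question in the limit of large mean degree $d$, for networks whose local limit is a Galton--Watson tree with asymptotically normal degrees of variance $(\kappa+o(1))d$. Regular graphs have $\kappa=0$ and Erd\H{o}s--R\'enyi graphs have $\kappa=1$. In these networks a minority can deceive a positive fraction of the agents only if its share is $1/2-O(d^{-1/2})$.

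For rules in that range, Theorem~\ref{thm:main} identifies every possible limiting law of the pair formed by an agent's color and its normalized neighborhood margin. The rule need only be measurable, and its radius may grow arbitrarily fast with $d$. Theorem~\ref{thm:formula} deduces a formula for the largest deceived fraction. It depends on the degree distribution only through $\kappa$, and rules whose radius is independent of $d$ come arbitrarily close to it. The formula is variational, and we do not have it in closed form. Theorem~\ref{thm:threshold} extracts from it the bounds and the threshold in Table~\ref{tab:results}.

In particular, most agents can be deceived in a random network in which all degrees are equal and large. Erd\H{o}s--R\'enyi graphs are vulnerable even to degree-based rules. This corrects Theorem~3.5 of \cite{source}; see Remark~\ref{rem:correction}.

\paragraph{Related work and modeling choices.}
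Lerman, Yan and Wu \cite{LYW} attribute majority illusions to heterogeneous degrees, disassortativity, and correlation between degree and opinion. Our networks have no degree correlations, and $\kappa$ isolates the role of heterogeneity. Regular graphs that admit illusions are constructed in \cite{VCG}, but there the edges are chosen to fit the coloring.

Local rules are also known as local algorithms, or block factors of i.i.d.\ labels. At large degree they have been studied for objectives that are sums over edges or clauses. El Alaoui, Montanari and Sellke \cite{AMS} construct such rules for maximum cut and minimum bisection, and upper bounds based on overlap gaps appear in \cite{CGPR,JMSS}. Counting deceived agents requires the whole law of the margin.

The closest results concern dense rectangular matrices with independent Gaussian entries. Montanari and Zhou \cite{MZ} construct attainable laws of projections by message passing. Huang, Sellke and Sun \cite{HSS} characterize the laws attainable by Lipschitz algorithms through a controlled diffusion, including for the Ising perceptron. Theorem~\ref{thm:main} is a result of that kind for sparse undirected graphs. Here each agent both holds an opinion and observes others, so we describe the two jointly. We also allow any $\kappa$ and need no Lipschitz assumption. The proof works directly on the limit tree and uses neither Gaussian matrices nor overlap gaps.

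Several ingredients have predecessors. Our construction follows the idea of incremental message passing \cite{Mon,AMS}. Splitting a neighbor sum into a Gaussian part and a reaction part is the Onsager decomposition, which Jones and Pesenti \cite{JP} express through tree diagrams. Martingale formulas of a related type occur for spin glasses \cite{Mou}.

\section{Preliminaries}

\subsection{Graphs and Majority Illusions}

A coloring gives each node the value $+1$ (red) or $-1$ (blue).

\begin{definition}[Majority illusion \cite{VCG,Grandi}]
A node is under \emph{majority illusion} if one color has a strict majority in the graph and the other has a strict majority among the node's neighbors. A graph is in \emph{Majority-majority} (\texttt{Mm}) \emph{illusion} if this holds for more than half of its nodes.
\end{definition}

\subsection{Large Random Graphs}

We write $\Rightarrow$ for convergence in law, and $S\preceq S'$ if $S'-S$ is positive semidefinite.

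\paragraph{Random network models}
A \emph{degree family of dispersion} $\kappa\in[0,\infty)$ is a sequence of laws on the nonnegative integers, indexed by their means $d\to\infty$, whose samples $D$ satisfy
\[
\Var(D)/d\to\kappa,\qquad (D-d)/\sqrt d\Rightarrow N(0,\kappa).
\]
Constant degrees have $\kappa=0$ and Poisson degrees have $\kappa=1$. Binomial and negative binomial degrees give all other values. We fix a degree family, and $C$ denotes constants independent of $d$ and of the rules considered.

Let $\PP(D^*=j)=j\PP(D=j)/d$. In the tree $T_d$, the root $o$ has $D$ children, and every other node independently has $D^*-1$ children. For each $d$, let $(\boldsymbol G_n)$ be random graphs on $n$ nodes that \emph{converge locally in probability} to $T_d$. This means that, for each radius, the proportion of nodes whose ball has a given shape converges in probability to the corresponding probability at $o$. Erd\H{o}s--R\'enyi graphs, random regular graphs and configuration models have this property \cite[Chapters 2 and 4]{vdH}. We always let $n\to\infty$ before $d\to\infty$.

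\paragraph{Random colorings}
Each node has an independent uniform label, which we split into several independent labels when convenient.

\begin{definition}[Local coloring]
A \emph{local function of depth $k$} is a measurable, isomorphism-invariant function of the ball of radius $k$ around a node, with every node in the ball marked by its degree and label. A \emph{local coloring} is a local function of some finite depth with values in $\{-1,1\}$. Colorings of depth $0$ are \emph{degree-based}.
\end{definition}

We write $f(u)$ for the value of a local function at $u$, and $f$ for its value at $o$. Put
\[
Af=\frac1{\sqrt d}\sum_{u\sim o}f(u).
\]
The \emph{margin} of a coloring $x$ is $Ax$. The root sees a red majority exactly when $Ax>0$. The next lemma is the transfer principle of \cite{source}.

\begin{lemma}\label{lem:transfer}
Under a local coloring $x$, the proportions of nodes of $\boldsymbol G_n$ that are red and that see a red majority converge in probability to $\PP(x=1)$ and $\PP(Ax>0)$.
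\end{lemma}

\begin{proof}
Given $\boldsymbol G_n$, the mean of either proportion is the average of a bounded function of a ball of fixed radius, so it converges. The conditional variance is at most the proportion of pairs of nodes within some fixed distance. This tends to $0$, because the size of a ball around a uniform node is tight.
\end{proof}

For $\theta\ge0$, define
\[
\Lambda_d(\theta)=\sup\bigl\{\PP(Ax>0):\ x\text{ a local coloring},\ \E x<-\theta/\sqrt d\,\bigr\}.
\]
By Lemma~\ref{lem:transfer}, this is the supremum of the fractions that a minority of share below $\frac12-\frac{\theta}{2\sqrt d}$ can deceive. Exchanging the colors, and slightly perturbing rules with $\E x=0$, shows that $\Lambda_d(0)$ bounds the limiting deceived fraction for every local coloring. If $\Lambda_d(0)>1/2$, some local coloring puts $\boldsymbol G_n$ in \texttt{Mm} illusion with probability tending to $1$.

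\subsection{The Limit Object}

\begin{definition}[Admissible system]
An \emph{admissible system} consists of a filtration $(\F_t)_{t\in[0,1]}$ together with
\begin{itemize}
\item an $\F_0$-measurable standard normal variable $g$;
\item a centered, square-integrable, $\F_1$-measurable vector $X=(x,y)$ with $x\in\{-1,1\}$;
\item a continuous adapted process $W_t=(B_t,Z_t)$ with $W_0=0$, whose increments $W_t-W_s$ are centered Gaussian and independent of $\F_s$.
\end{itemize}
Writing $X_t=(x_t,y_t)=\E[X\mid\F_t]$ and $\Gamma(t)=\Cov(W_t)$, we require for all $t$ that
\begin{gather}
\Gamma(t)\preceq\Cov(X_t),\quad\text{with equality at }t=1,\tag{A1}\label{A1}\\
\E[(x-Z_1)W_t]=0.\tag{A2}\label{A2}
\end{gather}
With $m=\E[xg]$, the \emph{margin} of the system is
\[
H_\kappa=B_1+y+\sqrt\kappa\,m.
\]
\end{definition}

Here $x$ is the color of an agent and $g$ is its standardized degree. Time measures how much of its surroundings has been revealed. The margin has three sources. The Gaussian $B_1$ comes from information that reaches the neighbors from farther away. The variable $y$ is their combined reaction to information that reaches them through the agent. The constant $\sqrt\kappa\,m$ is the bias caused by the friendship paradox.

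\section{Majority Illusions under Local Colorings}

Admissible systems describe exactly what nearly balanced local colorings can do at large degree.

\begin{theorem}\label{thm:main}
Fix a degree family of dispersion $\kappa$, and real numbers $\theta_d\to\theta\in\mathbb R$.
\begin{enumerate}[(a)]
\item Let $x^d$ be local colorings, of arbitrary depths, with $\E x^d=-\theta_d/\sqrt d$. Then the laws of $(x^d,Ax^d)$ are tight, and every limit point is the law of $(x,H_\kappa-\theta)$ for some admissible system.
\item For every admissible system and every $N\ge1$, there are colorings $x^d$ of depth $N$, with $\E x^d=-\theta_d/\sqrt d$ for large $d$, such that $(x^d,Ax^d)\Rightarrow(x,H'-\theta)$. Here $H'$ can be coupled with $(x,H_\kappa)$ so that $\|H'-H_\kappa\|_2\le6/\sqrt N$.
\end{enumerate}
\end{theorem}

Letting $N$ grow slowly with $d$ in (b) shows that the law of $(x,H_\kappa-\theta)$ is itself a limit. So the two parts describe the same set of laws.

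\begin{theorem}\label{thm:formula}
For every degree family of dispersion $\kappa$ and every $\theta\ge0$,
\[
\lim_{d\to\infty}\Lambda_d(\theta)=\Lambda(\kappa,\theta):=\sup\PP(H_\kappa>\theta),
\]
where the supremum is over admissible systems. For each $\varepsilon>0$, colorings of a depth independent of $d$ come within $\varepsilon$ of this value for all large $d$.
\end{theorem}

\begin{theorem}\label{thm:threshold}
The function $\Lambda(\kappa):=\Lambda(\kappa,0)$ is nondecreasing, and
\[
0.57<\Lambda(0)\le0.84,\qquad 0.86<\Lambda(1)<1.
\]
There is $\kappa_c\in(1,18]$ such that $\Lambda(\kappa)<1$ for $\kappa<\kappa_c$ and $\Lambda(\kappa)=1$ for $\kappa>\kappa_c$.
\end{theorem}

Section~\ref{sec:strategy} explains the approach and Section~\ref{sec:split} develops the tools. Section~\ref{sec:degree} treats degree-based colorings, Section~\ref{sec:general} proves Theorems~\ref{thm:main} and~\ref{thm:formula}, and Section~\ref{sec:threshold} proves Theorem~\ref{thm:threshold}. Three lemmas are proved in Appendix~\ref{app}.

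\subsection{Proof Strategy}\label{sec:strategy}

The colors of the root's neighbors can depend on one another in complicated ways, so their sum need not be Gaussian. We split the neighbor sum into two operators $L$ and $R$ and a mean term. When the tree is revealed gradually, $Lf$ is the endpoint of a martingale with small steps and almost deterministic quadratic variation. It is therefore almost Gaussian. The operator $R$ is almost the adjoint of $L$. Neither error depends on the depth of $f$.

For a coloring $x$, we take $y\approx Rx$, $B_1\approx Lx$ and $Z_1\approx Ly$. Condition \eqref{A1} holds because information needs one step to cross an edge, and \eqref{A2} expresses adjointness. For the converse we build a coloring by applying $L$ repeatedly. Adjointness then forces $Rx$ to be close to the prescribed $y$.

\subsection{Splitting the Margin}\label{sec:split}

Let $\PP^*$ be the law of two independent labeled Galton--Watson trees with offspring $D^*-1$, whose roots $u$ and $v$ are joined by an edge. It is symmetric in $u$ and $v$. By the definition of $D^*$, every integrable invariant function $F$ of a tree with a directed edge satisfies
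\begin{equation}\label{eq:edge}
\E\sum_{u\sim o}F(u,o)=d\,\E^*F(u,v).
\end{equation}
Seen from $u$, this tree is $T_d$ reweighted by $D/d$. Thus $\E^*f:=\E^*f(u)=\E[fD/d]$.

Let $\mathcal T_k$ be generated by the degrees and labels within distance $k$ of $o$. For a bounded local function $f$, the conditional expectation $f_k=\E[f\mid\mathcal T_k]$ is a local function of depth $k$.

Under $\PP^*$, let $P_{i,j}$ be conditional expectation given the degrees and labels in generations $0,\dots,i$ of the half at $u$ and generations $0,\dots,j$ of the half at $v$. The index $-1$ means that nothing in that half is revealed. Since the halves are independent,
\[
P_{i,j}P_{i',j'}=P_{\min(i,i'),\min(j,j')}.
\]
Also $P_{k,k-1}f(u)=f_k(u)$, because the weight $D/d$ is $\mathcal T_0$-measurable. For $k\ge0$, set
\[
a_k(u,v)=(P_{k,k-1}-P_{k-1,k-1})f(u),\qquad b_k(u,v)=(P_{k,k}-P_{k,k-1})f(u).
\]
The terms $a_0,b_0,a_1,b_1,\dots$ are successive martingale differences. Finitely many are nonzero, and they sum to $f(u)-\E^*f$. Define
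\[
Lf=\frac1{\sqrt d}\sum_{u\sim o}\sum_k a_k(u,o),\qquad Rf=\frac1{\sqrt d}\sum_{u\sim o}\sum_k b_k(u,o).
\]
These are centered local functions, of depth at most one more than $f$, and
\begin{equation}\label{eq:split}
Af=Lf+Rf+\frac D{\sqrt d}\,\E^*f.
\end{equation}

\begin{lemma}\label{lem:operators}
For bounded local functions $f$ and $\varphi$:
\begin{enumerate}[(i)]
\item $\|Lf\|_2^2\le\E^*f^2$ and $d\sum_k\E^*b_k^2\le\|f\|_2^2$;
\item $\|Rf\|_1\le\|f\|_2$, and moreover
\[
\|Rf\,\mathbf 1_{D\le2d}\|_2\le\sqrt2\,\|f\|_2,\qquad \|Rf\,\mathbf 1_{D>2d}\|_1\le Cd^{-1/2}\|f\|_2;
\]
\item $\bigl|\E[\varphi\,Rf]-\E[f\,L\varphi]\bigr|\le d^{-1/2}\|f\|_2\|\varphi\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $\mathcal T_k$, the variable $a_k(u,o)$ is centered and depends only on generation $k$ of the branch at $u$. Hence the terms of $Lf$ are conditionally independent for fixed $k$, and their sums over $u$ are martingale differences in $k$. By \eqref{eq:edge}, $\|Lf\|_2^2=\sum_k\E^*a_k^2\le\E^*f^2$.

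Now take the root as the first argument. The variable $b_k(o,v)$ is the conditional expectation of $f_{k+1}-f_k$ given $\mathcal T_k$ and generation $k$ of the branch at $v$. Given $\mathcal T_k$, these variables are centered and independent. Their sum $S$ over $v\sim o$ therefore satisfies
\[
\E[S(f_{k+1}-f_k)]=\E S^2=d\,\E^*b_k^2.
\]
Cauchy--Schwarz gives $d\,\E^*b_k^2\le\|f_{k+1}-f_k\|_2^2$. Sum over $k$.

(ii) Let $b=\sum_kb_k$, so that $d\,\E^*b^2\le\|f\|_2^2$. The first bound follows from $\|Rf\|_1\le\sqrt d\,\E^*|b|$. The second follows from $(Rf)^2\le(D/d)\sum_{u\sim o}b(u,o)^2$. For the third, use \eqref{eq:edge}, Cauchy--Schwarz and $\PP(D^*>2d)\le2\Var(D)/d^2$.

(iii) By \eqref{eq:edge} and the symmetry of $\PP^*$,
\begin{align*}
\E[\varphi\,Rf]&=\sqrt d\sum_k\E^*\bigl[\varphi(v)\,(P_{k,k}-P_{k,k-1})f(u)\bigr],\\
\E[f\,L\varphi]&=\sqrt d\sum_k\E^*\bigl[f(u)\,(P_{k-1,k}-P_{k-1,k-1})\varphi(v)\bigr].
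\end{align*}
The operator $\Pi_k=P_{k,k}-P_{k,k-1}-P_{k-1,k}+P_{k-1,k-1}$ is an orthogonal projection. So the difference of the two lines is
\[
\sqrt d\sum_k\E^*\bigl[\Pi_kf(u)\,\Pi_k\varphi(v)\bigr].
\]
Since $\Pi_kf(u)=\Pi_kb_k$, part (i) gives $\sum_k\E^*(\Pi_kf(u))^2\le\|f\|_2^2/d$. The same bound holds for $\varphi(v)$, because $\Pi_k$ is symmetric in the two halves. Cauchy--Schwarz finishes the proof.
\end{proof}

Next we reveal the tree gradually. Give every node a further uniform label $\tau_u\in(0,1)$, independent of everything so far. For $t\ge0$, let $\mathcal H_t$ be generated by the degree and label of $o$, the $\tau_u$ with $u\sim o$, and generation $k$ of the branch at $u$ whenever $k+\tau_u\le t$. For a bounded centered vector-valued local function $X^d$, form the $a_k$ coordinatewise and put
\[
W^d_t=\frac1{\sqrt d}\sum_{u\sim o}\ \sum_{k:\,k+\tau_u\le t}a_k(u,o).
\]
This is an $(\mathcal H_t)$-martingale. Indeed, $a_k(u,o)$ depends on the generation being revealed and on earlier information, and it has mean zero over that generation. We have $W^d_{k+1}=LX^d_k$, and $W^d_t=LX^d$ for large $t$. Let $\Gamma^d$ be the linear interpolation of
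\[
\Gamma^d(0)=0,\qquad\Gamma^d(k+1)=\Cov(X^d_k)\quad(k\ge0).
\]

\begin{lemma}\label{lem:clt}
Let $X^d$ be centered local functions of arbitrary depths, with values in a fixed $\mathbb R^p$ and $|X^d|\le d^{1/8}$. Let $s_d\le t_d$ satisfy $\Gamma^d(t_d)-\Gamma^d(s_d)\to\Sigma$. If the random vectors $V^d$ are $\mathcal H_{s_d}$-measurable and $V^d\Rightarrow V$, then
\[
(V^d,\,W^d_{t_d}-W^d_{s_d})\Rightarrow(V,\xi),\qquad \xi\sim N(0,\Sigma)\text{ independent of }V.
\]
In particular, if $\Cov(X^d)\to\Sigma$, then $LX^d\Rightarrow N(0,\Sigma)$, asymptotically independently of any convergent sequence of functions of depth $0$.
\end{lemma}

It remains to handle the last term of \eqref{eq:split}. Put $g^d=(D-d)/\sqrt{\kappa d}$ if $\kappa>0$. If $\kappa=0$, let $g^d$ be a standard normal variable obtained from a label of the root. In both cases $g^d\Rightarrow N(0,1)$ with bounded second moments, and uniformly over colorings,
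\begin{equation}\label{eq:mean}
\sqrt d\,\E^*x=\sqrt d\,\E x+\sqrt\kappa\,\E[xg^d]+o(1).
\end{equation}
Since $\|Lx+Rx\|_1\le2$ and $D/d\to1$ in probability, we also get
\begin{equation}\label{eq:far}
\sqrt d\,\E x^d\to-\infty\quad\text{implies}\quad\PP(Ax^d>0)\to0.
\end{equation}

\subsection{The Degree-Based Coloring Case}\label{sec:degree}

\begin{proposition}\label{prop:degree}
If the supremum defining $\Lambda_d(\theta)$ is restricted to degree-based colorings, it converges to $\Phi(\sqrt{2\kappa/\pi}-\theta)$.
\end{proposition}

\begin{proof}
By \eqref{eq:far} and passing to subsequences, it suffices to consider colorings with $\sqrt d\,\E x^d\to-\theta'\le-\theta$. At depth $0$ we have $Rx^d=0$, and Lemma~\ref{lem:clt} gives $Lx^d\Rightarrow N(0,1)$. Also $\E[x^dg^d]\le\E|g^d|\to\sqrt{2/\pi}$. The upper bound follows from \eqref{eq:split} and \eqref{eq:mean}. It is attained by $\sign(g^d)$, after independently recoloring a vanishing fraction of the nodes so that $\sqrt d\,\E x^d=-\theta-1/d$.
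\end{proof}

\begin{remark}\label{rem:correction}
Theorem~3.5 of \cite{source} considers Erd\H{o}s--R\'enyi graphs of integer mean degree $c$, with a node of degree $j$ red with probability $\PP(\operatorname{Poisson}(x_0)\le j)$. It states that the probability of \texttt{Mm} illusion tends to $0$ for all integers $x_0>c$. The proof gives a neighbor of the root the degree $\operatorname{Poisson}(c)$, whereas its degree is $1+\operatorname{Poisson}(c)$. The statement fails for $x_0=c+1$ and large $c$.

To see this, let $S$ be the difference of two independent $\operatorname{Poisson}(c)$ variables, and let $Y\sim\operatorname{Poisson}(1)$ be independent of $S$. Symmetry and the local limit theorem give
\[
\sqrt{4\pi c}\,\bigl(\PP(S\le j)-\tfrac12\bigr)\to j+\tfrac12
\]
for each integer $j$, with the left side bounded in absolute value by $C(|j|+1)$. The root is red with probability $\PP(S\le-Y)=\frac12-\frac{1+o(1)}{2\sqrt{4\pi c}}$. Its neighbors are independently red with probability $\PP(S\le1-Y)=\frac12+\frac{1+o(1)}{2\sqrt{4\pi c}}$. So red is the minority, and the deceived fraction tends to $\Phi(1/\sqrt{4\pi})>0.61$ as $c\to\infty$.
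\end{remark}

\subsection{The General Local Coloring Case}\label{sec:general}

We need two facts about the limit object. Write $\KL(Y)$ for the relative entropy of the law of $Y$ with respect to $N(0,1)$.

\begin{lemma}\label{lem:entropy}
Every admissible system satisfies
\[
m^2+\E y^2\le\frac2\pi,\qquad \KL(B_1+y)\le\ln2-\frac{m^2}2.
\]
In particular, $H_\kappa$ has no atoms.
\end{lemma}

\subsubsection{From colorings to admissible systems}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Tightness follows from \eqref{eq:split}, \eqref{eq:mean} and Lemma~\ref{lem:operators}. We pass to subsequences freely.

\emph{Step 1: truncating the reaction.}
By Lemma~\ref{lem:operators}(ii), $Rx^d$ is the sum of a term bounded in $L^2$ and a term tending to $0$ in $L^1$. So we may assume that it converges in law to a centered square-integrable variable. Clip $Rx^d$ to $[-K_d,K_d]$, subtract the mean, and call the result $y^d$. If $K_d\le d^{1/9}$ tends to infinity slowly enough, then $y^d$ converges to the same limit in law and in second moment. Also $Rx^d-y^d\to0$ in probability.

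Put $X^d=(x^d-\E x^d,\,y^d)$. The variables $|X^d|^2$ are uniformly integrable. By Jensen's inequality, so are the squared norms of all conditional expectations of the $X^d$. We claim that
\begin{equation}\label{eq:trunc}
\sup_k\bigl|\E[(Rx^d-y^d)X^d_k]\bigr|\to0.
\end{equation}
On $\{D\le2d\}$, the first factor is bounded in $L^2$ and tends to $0$ in probability, while the second has uniformly integrable squares. This part therefore tends to $0$ uniformly in $k$. The part on $\{D>2d\}$ is $O(d^{-3/8})$, by Lemma~\ref{lem:operators}(ii), $|X^d|\le d^{1/8}$ and $\PP(D>2d)\le C/d$.

\emph{Step 2: the two conditions at finite degree.}
For $t\in[k,k+1)$ we have $\mathcal T_k\subseteq\mathcal H_t$. Hence
\begin{equation}\label{eq:A1d}
\Gamma^d(t)\preceq\Cov(X^d_k)\preceq\Cov\bigl(\E[X^d\mid\mathcal H_t]\bigr).
\end{equation}
Let $e=(0,1)^{\mathsf T}$. By Lemma~\ref{lem:operators}(iii) and \eqref{eq:trunc}, uniformly in $k$,
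\[
\E[x^d\,LX^d_k]=\E[X^d_k\,Rx^d]+o(1)=\E[X^d_k\,y^d]+o(1)=\Gamma^d(k+1)e+o(1).
\]
The $\tau_u$ are uniform and independent of the labeled tree, so $\E[x^dW^d_t]$ is linear between integers. Thus
\begin{equation}\label{eq:A2d}
\sup_t\bigl|\E[x^dW^d_t]-\Gamma^d(t)e\bigr|\to0.
\end{equation}
By Lemma~\ref{lem:operators}(i), $\E|W^d_t|^2\le\E^*|X^d|^2=\E|X^d|^2+O(d^{-1/4})$, which is bounded.

\emph{Step 3: passing to the limit.}
Choose a nondecreasing map $\sigma_d:[0,1]\to[0,\infty)$ with $\sigma_d(0)=0$, with $\sigma_d(1)$ one more than the depth of $X^d$, and with
\[
\tr\Gamma^d(\sigma_d(t))=t\,\tr\Cov(X^d).
\]
The increments of $\Gamma^d$ are positive semidefinite, so the maps $\Gamma^d\circ\sigma_d$ are uniformly Lipschitz. We may assume that they converge uniformly to some $\Gamma$. We may also assume that the countable family
\[
g^d,\quad X^d,\quad \bigl(\E[X^d\mid\mathcal H_{\sigma_d(t)}],\ W^d_{\sigma_d(t)}\bigr)_{t\in\mathbb Q\cap[0,1]}
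\]
converges in law to a family $g$, $X=(x,y)$, $(X_t,W_t)_t$. Here $X_1=X$ is centered and $x\in\{-1,1\}$.

Let $\F_t$ be generated by $g$ and the $(X_s,W_s)$ with rational $s\le t$. Testing against bounded continuous functions of finitely many generators shows that $X_t=\E[X\mid\F_t]$ for rational $t$. By Lemma~\ref{lem:clt}, for rational $s<t$ the increment $W_t-W_s$ is $N(0,\Gamma(t)-\Gamma(s))$ and independent of $\F_s$. As $\Gamma$ is Lipschitz, $W$ extends continuously to $[0,1]$ with the same property.

By uniform integrability, $\Gamma(1)=\Cov(X)$, and \eqref{eq:A1d} gives \eqref{A1} at rational times. It follows at all times, since $\Gamma$ is continuous and $\Cov(\E[X\mid\F_t])$ is nondecreasing. From \eqref{eq:A2d} we get $\E[xW_t]=\Gamma(t)e=\E[Z_1W_t]$, which is \eqref{A2}.

Finally, $Lx^d$ is the first coordinate of $W^d_{\sigma_d(1)}$. Equations \eqref{eq:split} and \eqref{eq:mean} now give $(x^d,Ax^d)\Rightarrow(x,B_1+y+\sqrt\kappa\,m-\theta)$.
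\end{proof}

\subsubsection{From admissible systems to colorings}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $\delta=2/N$. By Lemma~\ref{lem:entropy}, $\tr\Gamma(1)\le2$. So we can choose $0=t_0\le\dots\le t_N=1$ such that $\Gamma_k=\Gamma(t_k)$ satisfies $\Gamma_{k+1}-\Gamma_k\preceq\delta I$.

\emph{Step 1: choosing the messages.}
We want messages $F_0,\dots,F_{N-1}$ with the same covariance as $W_{t_1},\dots,W_{t_N}$, where $F_k$ is already known at time $t_k$. Enlarge $\F_0$ by Gaussian vectors $\xi,\zeta_0,\dots,\zeta_{N-1}$, independent of each other and of the system, with $\xi\sim N(0,I)$. By \eqref{A1}, the martingale $U_k=X_{t_k}+\sqrt\delta\,\xi$ satisfies $\Cov(U_k)\succeq\Gamma_{k+1}$ for $k<N$.

Starting from $F_{-1}=0$, we construct centered $\F_{t_k}$-measurable vectors $F_k$ with
\begin{equation}\label{eq:messages}
\E[F_jF_k^{\mathsf T}]=\E[F_jU_k^{\mathsf T}]=\Gamma_{j+1}\qquad(0\le j\le k<N).
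\end{equation}
Suppose that $F_0,\dots,F_{k-1}$ have been constructed. By \eqref{eq:messages} and the martingale property, $Y=U_k-F_{k-1}$ is uncorrelated with each of them, and
\[
S:=\Cov(Y)=\Cov(U_k)-\Gamma_k\ \succeq\ \Gamma_{k+1}-\Gamma_k=:S'.
\]
Let $S^+$ be the pseudoinverse of $S$. Since $0\preceq S'\preceq S$, we have $S'S^+S=S'$ and $S'S^+S'\preceq S'$. Take $\zeta_k\sim N(0,S'-S'S^+S')$ and set
\[
F_k=F_{k-1}+S'S^+Y+\zeta_k.
\]
The increment is uncorrelated with the earlier messages. Its covariance matrix and its covariance with $Y$ both equal $S'$. This gives \eqref{eq:messages} at step $k$.

Write $F_{N-1}=(\hat x,\hat y)$. Since $\Cov(U_N)=\Gamma_N+\delta I$, we have $\Cov(U_N-F_{N-1})=\delta I$. Therefore
\begin{equation}\label{eq:close}
\|x-\hat x\|_2\le2\sqrt\delta,\qquad\|y-\hat y\|_2\le2\sqrt\delta.
\end{equation}

Consider the list $g,F_0,W_{t_1},F_1,\dots,F_{N-1},W_{t_N},X$. Each increment of $W$ is independent of all earlier entries. We may sample each $F_k$, and then $X$, from its conditional law given the earlier entries by means of a fresh uniform variable \cite[Theorem~6.10]{Kal}. Collect these uniforms in a vector $\omega$. Without changing the law of the list, we may thus assume that $g$, $\omega$ and $(W_{t_k})_k$ are independent, that $F_k$ is a measurable function of
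\[
V_k=(g,\omega,W_{t_1},\dots,W_{t_k}),
\]
and that $X$ is a measurable function of $V_N$.

\emph{Step 2: passing the messages on the tree.}
We use the following observation. Suppose that $V^d\Rightarrow V$, where $V^d$ has depth $k$, and that $\psi(V)$ is centered and square-integrable. Then there are centered local functions $F^d$ of depth $k$, bounded by $d^{1/9}$, with
\[
(V^d,F^d)\Rightarrow(V,\psi(V)),\qquad\E|F^d|^2\to\E|\psi(V)|^2.
\]
To obtain them, approximate $\psi$ in $L^2$ of the law of $V$ by bounded continuous functions, move through the approximations slowly, and subtract the means. Since the limit of $F^d$ is a function of $V$, any joint convergence involving $V^d$ extends to include $F^d$.

Let $V^d_0=(g^d,\omega)$, with $\omega$ taken from labels of the root that are independent of $g^d$. Suppose that $V^d_k\Rightarrow V_k$ and that $V^d_k$ has depth $k$. Choose $F^d_k$ for $F_k$ by the observation, and put
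\[
V^d_{k+1}=(V^d_k,\,LF^d_k).
\]
By \eqref{eq:messages}, the covariance of $(F^d_0,\dots,F^d_k)$ converges to that of $(W_{t_1},\dots,W_{t_{k+1}})$. Lemma~\ref{lem:clt}, applied to this whole vector, gives $V^d_{k+1}\Rightarrow V_{k+1}$.

Apply the observation once more to $x$, and take the sign of the result. This gives colorings $x^d$ of depth $N$ with $(V^d_N,x^d)\Rightarrow(V_N,x)$. Since $\E x^d\to0$, we can use a spare label to recolor with probability $o(1)$ so that $\E x^d=-\theta_d/\sqrt d$. The convergence is unaffected.

\emph{Step 3: identifying the reaction.}
Let $\hat y^d$ be the second coordinate of $F^d_{N-1}$. We claim that $\|Rx^d-\hat y^d\|_1\to0$. Let $\varphi^d$ be $\sign(Rx^d-\hat y^d)$ minus its mean. As $Rx^d-\hat y^d$ is centered, Lemma~\ref{lem:operators}(iii) gives
\begin{equation}\label{eq:dual}
\|Rx^d-\hat y^d\|_1=\E[x^d\,L\varphi^d]-\E[\hat y^d\varphi^d]+o(1).
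\end{equation}
Take any subsequence along which the covariance of $(F^d_0,\dots,F^d_{N-1},\varphi^d)$ converges. By Lemma~\ref{lem:clt}, $(V^d_N,L\varphi^d)\Rightarrow(V_N,\eta)$, where $(W_{t_1},\dots,W_{t_N},\eta)$ is centered Gaussian and independent of $(g,\omega)$. Moreover $\E[\hat y^d\varphi^d]\to\E[Z_1\eta]$. Since $L\varphi^d$ is bounded in $L^2$, the right side of \eqref{eq:dual} tends to $\E[(x-Z_1)\eta]$.

Now $\eta$ is a linear function of the $W_{t_k}$ plus a centered variable independent of $V_N$. The first part is orthogonal to $x-Z_1$ by \eqref{A2}. The second is orthogonal to it because $x-Z_1$ is a function of $V_N$. This proves the claim.

Finally, apply Lemma~\ref{lem:clt} to $(F^d_0,\dots,F^d_{N-1},x^d-\E x^d)$. Jointly with $V^d_N$, the variable $Lx^d$ converges to some $B'$ with $\|B'-B_1\|_2=\|x-\hat x\|_2$. By \eqref{eq:split} and \eqref{eq:mean},
\[
(x^d,Ax^d)\Rightarrow(x,H'-\theta),\qquad H'=B'+\hat y+\sqrt\kappa\,m.
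\]
By \eqref{eq:close}, $\|H'-H_\kappa\|_2\le4\sqrt\delta\le6/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Take colorings that attain $\Lambda_d(\theta)$ up to $o(1)$, along a subsequence that attains the upper limit. By \eqref{eq:far}, we may assume that $\sqrt d\,\E x^d\to-\theta'$ with $\theta\le\theta'<\infty$. Apply Theorem~\ref{thm:main}(a). Since $H_\kappa$ has no atoms, along a further subsequence
\[
\PP(Ax^d>0)\to\PP(H_\kappa>\theta')\le\Lambda(\kappa,\theta).
\]

Conversely, choose a system and $\eta>0$ with $\PP(H_\kappa>\theta+\eta)>\Lambda(\kappa,\theta)-\varepsilon/2$. Apply Theorem~\ref{thm:main}(b) with $\theta_d=\theta+1/d$ and with $N$ so large that $36/(N\eta^2)<\varepsilon/2$. Chebyshev's inequality gives
\[
\liminf_d\PP(Ax^d>0)\ge\PP(H'>\theta)>\Lambda(\kappa,\theta)-\varepsilon.\qedhere
\]
\end{proof}

\subsection{The Threshold for Almost Unanimous Illusion}\label{sec:threshold}

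Lower bounds on $\Lambda$ come from the following one-dimensional construction.

\begin{lemma}\label{lem:construct}
Let $B$ be a standard Brownian motion for a filtration $(\mathcal G_t)_{t\in[0,1]}$. Let $y$ be centered and $\mathcal G_1$-measurable, with $r=\E y^2<2/\pi$ and
\begin{equation}\label{eq:budget}
\E\Var(y\mid\mathcal G_t)\le\tfrac2\pi(1-t)^2\qquad(0\le t\le1).
\end{equation}
Then there is an admissible system with $H_\kappa=B_1+y+\sqrt{\kappa(2/\pi-r)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Replacing $g$ by $-g$ preserves admissibility, so the supremum can be restricted to $m\ge0$. Hence $\Lambda$ is nondecreasing. Put $\kappa_c=\inf\{\kappa:\Lambda(\kappa)=1\}$.

\emph{Lower bound at $\kappa=1$.}
Take $y=-B_{0.9}/2$, so that $r=0.225$. Condition \eqref{eq:budget} holds because $(s-0.1)/4\le\frac58s^2\le\frac2\pi s^2$ for $s=1-t$. As $B_1+y\sim N(0,0.325)$,
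\[
\Lambda(1)\ge\Phi\Bigl(\sqrt{(2/\pi-0.225)/0.325}\Bigr)>\Phi(1.12)>0.86.
\]

\emph{Lower bound at $\kappa=0$.}
Add to this $y$ a $\mathcal G_0$-measurable variable equal to $1/4$ with probability $6/7$ and to $-3/2$ otherwise. This variable is centered and has variance $3/8$. So $r=0.6<2/\pi$, and \eqref{eq:budget} is unchanged. Thus
\[
\Lambda(0)\ge\tfrac67\,\Phi\bigl(0.25/\sqrt{0.325}\bigr)>0.57.
\]

\emph{Upper bound at $\kappa=0$.}
The variable $H_0$ is centered. By Lemma~\ref{lem:entropy}, its relative entropy with respect to $N(-1.7,1)$ is at most $\ln2+1.7^2/2<2.14$. Suppose that $p=\PP(H_0>0)\ge0.84$. Retaining only the sign of $H_0$ shows that this relative entropy is at least
\[
-p\ln\Phi(-1.7)+p\ln p+(1-p)\ln(1-p)\ge0.84\cdot3.11-0.44>2.17,
\]
a contradiction.

\emph{The threshold exceeds $1$.}
Otherwise there are $\kappa_j\downarrow1$ and systems whose margins $H^{(j)}$ at $\kappa_j$ satisfy $\PP(H^{(j)}>0)\to1$. Shifting a centered variable by $\mu$ adds $\mu^2/2$ to $\KL$. So Lemma~\ref{lem:entropy} gives
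\[
\KL(H^{(j)})\le\ln2+(\kappa_j-1)m_j^2/2=\ln2+o(1).
\]
The margins are bounded in $L^2$, so a subsequence converges in law, with its means, to some $H\ge0$. By lower semicontinuity, $\KL(H)\le\ln2$.

For a nonnegative variable, $\KL$ equals $\ln2$ plus the relative entropy with respect to the law of $|N(0,1)|$. Hence $H$ has the latter law, and $m_j\to\E H=\sqrt{2/\pi}$. The first inequality of Lemma~\ref{lem:entropy} then forces the variables $y$ of these systems to tend to $0$ in $L^2$. So $H$ is normal with variance $1$, a contradiction. In particular, $\Lambda(1)<1$.

\emph{The threshold is at most $18$.}
Let $\rho_t$ be the norm of a four-dimensional Brownian motion started at distance $2$ from the origin. Then $\rho_t>0$ and $\E\rho_t^2=4+4t$. By It\^o's formula, $\rho_t^{-2}$ is a positive local martingale, so $\E\rho_t^{-2}\le1/4$. Also
\[
\rho_1=2+B_1+J,\qquad J=\int_0^1\frac{3}{2\rho_t}\,dt,
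\]
for a standard Brownian motion $B$. Take $y=J-\E J$. Then
\[
\E\Var(y\mid\mathcal G_t)\le\E\Bigl(\int_t^1\frac3{2\rho_s}\,ds\Bigr)^2\le\frac9{16}(1-t)^2,
\]
which gives \eqref{eq:budget}. The same estimate gives $\E J^2\le9/16$. By Jensen's inequality, $\E J\ge\frac32(\int_0^1\E\rho_t^2\,dt)^{-1/2}=\frac3{2\sqrt6}$. So $r\le9/16-3/8=3/16$.

Since $18(2/\pi-3/16)>8\ge(\E\rho_1)^2$, Lemma~\ref{lem:construct} yields a system with
\[
H_{18}=\rho_1-\E\rho_1+\sqrt{18(2/\pi-r)}>0\quad\text{almost surely.}\qedhere
\]
\end{proof}

\section{Discussion and Conclusions}

We determined the largest fraction of agents that a local rule can deceive, in the large-degree limit of random networks with asymptotically normal degrees of finite dispersion. The formula separates two causes of majority illusion. One is the friendship paradox, which requires unequal degrees and is the only cause available to degree-based rules. The other is the reaction of an agent's neighbors to information that passes through that agent. This second cause suffices to deceive a majority in a regular network. Together the two can deceive almost everybody once the dispersion exceeds a finite threshold, and Erd\H{o}s--R\'enyi graphs lie strictly below it.

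The numerical values of $\Lambda(0)$, $\Lambda(1)$ and $\kappa_c$ remain open; our bounds were chosen to be checkable by hand. Our results do not determine $\Lambda_d$ at a fixed degree, and they do not cover spatial or scale-free models. It would also be interesting to know whether someone who sees the entire network can deceive strictly more agents than any local rule.

\appendix
\section{Omitted proofs and auxiliary material}\label{app}

\subsection{Proof of Lemma~\ref{lem:clt}}

We use two standard results \cite[Chapters 2 and 3]{HH}.
\begin{itemize}
\item \emph{Burkholder's inequality.} If a martingale is bounded by $K$, its differences $\Delta_k$ satisfy $\E(\sum_k\Delta_k^2)^2\le CK^4$.
\item \emph{The martingale central limit theorem.} Suppose that the entries of a martingale difference array are bounded by constants tending to $0$, and that the row sums of their squares tend in probability to a constant $\sigma^2\ge0$. Then the row sums converge in law to $N(0,\sigma^2)$.
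\end{itemize}

\begin{proof}
Write $X=X^d$ and $\Delta_k=X_k-X_{k-1}$, with $X_{-1}=0$. The quadratic variation of $W^d$ is
\[
[W^d]_t=\frac1d\sum_{u\sim o}\ \sum_{k+\tau_u\le t}a_k(u,o)a_k(u,o)^{\mathsf T}.
\]
We first show that
\begin{equation}\label{eq:qv}
\sup_t\,\E\bigl|[W^d]_t-\Gamma^d(t)\bigr|\le Cd^{-1/4}.
\end{equation}
Treating $\tau_u$ as part of the label of $u$, define the bounded local function
\[
Q_t(u)=\sum_{k+\tau_u\le t}\Delta_k(u)\Delta_k(u)^{\mathsf T}.
\]
Then $\E Q_t=\Gamma^d(t)$.

By the definitions, $\Delta_k(u)=a_k(u,v)+b_{k-1}(u,v)$, where we put $b_{-1}=\E^*X$. Since $X$ is centered, $|\E^*X|=|\E[X(D/d-1)]|\le Cd^{-3/8}$. With Lemma~\ref{lem:operators}(i), this gives
\[
\sum_{k\ge0}\E^*|b_{k-1}|^2\le Cd^{-3/4}.
\]
Also $\sum_k\E^*|a_k|^2\le d^{1/4}$. By \eqref{eq:edge} and Cauchy--Schwarz,
\[
\E\bigl|[W^d]_t-d^{-1/2}AQ_t\bigr|\le Cd^{-1/4}.
\]

The sequence $(X_k)$ is a martingale bounded by $d^{1/8}$, both under $\PP$ and after reweighting by $D/d$. By Burkholder's inequality, the $L^2$ norm of $Q_t$ is at most $Cd^{1/4}$ under either law. Now apply \eqref{eq:split} to the entries of $Q_t$:
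\[
d^{-1/2}AQ_t-\E Q_t=d^{-1/2}(LQ_t+RQ_t)+\Bigl(\frac Dd-1\Bigr)\E^*Q_t+\E\Bigl[\Bigl(\frac Dd-1\Bigr)Q_t\Bigr].
\]
By Lemma~\ref{lem:operators} and $\|D/d-1\|_2\le Cd^{-1/2}$, each term has $L^1$ norm at most $Cd^{-1/4}$. This proves \eqref{eq:qv}.

Let $O$ be a continuity set of the law of $V$ with $\PP(V\in O)>0$. Condition on the event $\{V^d\in O,\ D\le2d\}$. This event lies in $\mathcal H_{s_d}$, and its probability tends to $\PP(V\in O)$. The jump times of $W^d$ are $\mathcal H_0$-measurable. So the jumps in $(s_d,t_d]$, taken in order, remain martingale differences under the conditioning. They are bounded by $2d^{-3/8}$, and by \eqref{eq:qv} their quadratic variation tends to $\Sigma$ in probability.

Applying the martingale central limit theorem to each linear functional shows that the conditional law of $W^d_{t_d}-W^d_{s_d}$ tends to $N(0,\Sigma)$. Since $O$ was arbitrary, the lemma follows.
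\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}

\begin{proof}
The variable $mg+Z_1$ is centered Gaussian with variance $v=m^2+\E y^2$. By \eqref{A2},
\[
v=\E[x(mg+Z_1)]\le\E|mg+Z_1|=\sqrt{2v/\pi}.
\]
This proves the first inequality.

For the second, fix $\lambda\in(0,1)$ and choose $0=t_0<t_1<\cdots$ with $\Var(B_1-B_{t_k})=\lambda^k$. Put $w_k=\Var(Z_1-Z_{t_k})$. By \eqref{A1},
\begin{equation}\label{eq:tails}
\E(x-x_{t_k})^2\le\lambda^k,\qquad\E(y-y_{t_k})^2\le w_k,\qquad\E y^2=w_0.
\end{equation}

\emph{Step 1: a color carries only one bit.}
Write $\Ent(x\mid\F)$ for conditional Shannon entropy. Let $\F\subseteq\F'$, and let $\gamma$ be standard normal, $\F'$-measurable and independent of $\F$. Then
\begin{equation}\label{eq:info}
(\E[x\gamma])^2\le2\,\E\Var(x\mid\F)\,\bigl(\Ent(x\mid\F)-\Ent(x\mid\F')\bigr).
\end{equation}
Indeed, the entropy difference is at least the conditional mutual information of $x$ and $\gamma$ given $\F$. This equals the expected relative entropy of the law of $\gamma$ given $(x,\F)$ with respect to $N(0,1)$. A law with mean $\mu$ has relative entropy at least $\mu^2/2$. So the difference is at least $\frac12\E\hat\gamma^2$, where $\hat\gamma=\E[\gamma\mid x,\F]$. Since $\E[x\gamma]=\E[(x-\E[x\mid\F])\hat\gamma]$, Cauchy--Schwarz gives \eqref{eq:info}.

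By \eqref{A2}, $\E[x(Z_t-Z_s)]=\Var(Z_t-Z_s)$. Apply \eqref{eq:info} to $g$, with $\F$ trivial and $\F'=\F_0$. Apply it also to each nonzero increment $Z_{t_{k+1}}-Z_{t_k}$, normalized, with $\F=\F_{t_k}$ and $\F'=\F_{t_{k+1}}$. The entropies telescope, and
\begin{equation}\label{eq:bit}
m^2+\sum_{k\ge0}\lambda^{-k}(w_k-w_{k+1})\le2\ln2.
\end{equation}
Applying \eqref{eq:info} to $Z_1-Z_{t_k}$ in the same way gives $w_k\le2\lambda^k\ln2$. So $w_k\to0$.

\emph{Step 2: the reaction as a drift.}
We spread each increment of $y$ over the remaining time, a device also used in \cite{EMZ}. Let $\Delta_0=y_{t_0}$ and $\Delta_j=y_{t_j}-y_{t_{j-1}}$. Fix $n$. Put $\beta_k=B_{t_{k+1}}-B_{t_k}$ for $k<n$ and $\beta_n=B_1-B_{t_n}$, and let $v_k=\Var(\beta_k)$. Since $\sum_{k=j}^nv_k=\lambda^j$,
\[
B_1+y_{t_n}=\sum_{k=0}^n(\beta_k+v_ku_k),\qquad u_k=\sum_{j\le k}\lambda^{-j}\Delta_j.
\]
Given $\F_{t_k}$, the earlier summands are known and the $k$th has law $N(v_ku_k,v_k)$. Compare the summands with independent $N(0,v_k)$ variables. The chain rule, convexity and data processing for relative entropy give
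\[
2\KL(B_1+y_{t_n})\le\sum_{k=0}^nv_k\E u_k^2=\sum_{j=0}^n\lambda^{-j}\E\Delta_j^2.
\]
By \eqref{eq:tails}, $\sum_{j>k}\E\Delta_j^2\le w_k$ and $\sum_{j\ge0}\E\Delta_j^2\le w_0$. Summing by parts and using $w_k\to0$,
\[
\sum_{j\ge0}\lambda^{-j}\E\Delta_j^2\le w_0+\sum_{k\ge0}(\lambda^{-k-1}-\lambda^{-k})w_k=\sum_{k\ge0}\lambda^{-k-1}(w_k-w_{k+1}).
\]
By \eqref{eq:bit}, this is at most $(2\ln2-m^2)/\lambda$. Finally $y_{t_n}\to y$ in $L^2$, and relative entropy is lower semicontinuous. Let $n\to\infty$ and then $\lambda\uparrow1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:construct}}

\begin{proof}
Let $\beta$ be a standard Brownian motion independent of $\mathcal G_1$. Put $u_0=1-\pi r/2>0$ and $u(t)=\max\{u_0,\sin(\pi t/2)\}$. Let $\F_t$ be generated by $\mathcal G_t$ and $(\beta_s)_{s\le u(t)}$, and define
\[
x=\sign(\beta_1),\qquad g=\beta_{u_0}/\sqrt{u_0},\qquad Z_t=\sqrt{2/\pi}\,(\beta_{u(t)}-\beta_{u_0}).
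\]
Since $\E[x\beta_s]=s\sqrt{2/\pi}$, we have $m=\sqrt{2/\pi-r}$ and $\E[xZ_t]=\Var(Z_t)$. Together with the independence of $\beta$ and $B$, this gives \eqref{A2}.

By the same independence, both matrices in \eqref{A1} are diagonal. They agree at $t=1$, because $\Var(Z_1)=r$. For the first diagonal entry, the arcsine formula for the signs of correlated Gaussians gives
\[
\E x_t^2=\tfrac2\pi\arcsin u(t)\ge t=\Var(B_t).
\]
For the second, put $s=1-t$. By concavity of the sine, $1-\sin(\pi t/2)=2\sin^2(\pi s/4)\ge s^2$. Hence, by \eqref{eq:budget},
\[
\E(y-y_t)^2\le\min\bigl\{r,\tfrac2\pi s^2\bigr\}\le\tfrac2\pi\bigl(1-u(t)\bigr)=\Var(Z_1-Z_t).
\]
This says that $\Var(Z_t)\le\E y_t^2$, and so \eqref{A1} holds.
\end{proof}

\end{document}
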